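# THE STATISTICAL PRICE OF DECOUPLED STATE–POLICY REGULARIZATION IN OFFLINE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SUNDER replaces the joint occupancy penalty of DICE methods with one penalty on state visitation and another on action selection. We ask whether two penalties protect against estimation error as well as one. Under single-policy concentrability $C$, joint $\chi^2$ regularization reaches accuracy $\epsilon$ with order $C/\epsilon^2$ episodes per model parameter. We show that decoupled regularization needs order $C^2/\epsilon^2$, even when an oracle that knows the true returns chooses both divergences and both coefficients after seeing the data. This bound is tight. We also determine the exact rate for every pair of power divergences. SUNDER with the $\chi^2$ generator needs $\Theta(C^2/\epsilon^3)$ episodes per parameter, and with the cubic generator it needs $\Theta(C^2/\epsilon^{5/2})$. No strictly convex generator shared by the two penalties improves on the exponent $5/2$. Finally, changing the state weight in the policy penalty restores the joint rate while keeping two coefficients, convexity, and the local geometry of SUNDER.

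## 1 INTRODUCTION

Offline reinforcement learning uses regularization to keep a policy from exploiting estimation errors. OptiDICE (Lee et al., 2021) penalizes the divergence of the state-action occupancy from the data. In one-step problems, $\chi^2$ and other strongly convex penalties can replace explicit pessimism (Huang et al., 2025; Zhao et al., 2026). SUNDER (Anonymous, 2027) splits the occupancy penalty into a state term and a policy term. Its authors prove that the split reaches optima that a joint coefficient generically cannot. They motivate it by solving an estimated tabular model and selecting the best coefficients for each buffer.

However, a larger set of optima need not contain better policies, and the statistical analyses we know do not decide whether it does. In one-step problems the state distribution is fixed, so the two forms of regularization coincide. Liu et al. (2020) give examples in which action constraints overlook rare states. Huang et al. (2023) clip state and action ratios separately and obtain upper bounds involving the product of the thresholds. Liu (2026) shows that a KL-regularized plug-in policy can fail at low temperature. Rashidinejad et al. (2023) show that a regularized primal–dual method misses the $n^{-1/2}$ rate because its weights violate occupancy constraints. These negative results concern particular methods, and none covers an exactly solved problem with both a state and a policy penalty.

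What, then, does the separation itself cost? We answer this with matching bounds in the sample size, model size, and concentrability. The best decoupled regularizer pays $C^2$ where joint regularization pays $C$. If the two penalties share a strictly convex generator, as in SUNDER, the rate also falls from $n^{-1/2}$ to at best $n^{-2/5}$. Our lower bounds need only deterministic transitions and two actions, and they hold for all coefficient choices simultaneously. We then give a two-coefficient regularizer that avoids both losses.

## 2 PRELIMINARIES

**Problem Setup and Notation.** Fix $\gamma\in(0,1)$ and put $L=1/(1-\gamma)$. An instance consists of a finite MDP with initial distribution $d_0$ and kernel $P(r,s'\mid s,a)$, together with a stationary behavior policy $\pi_B$. Rewards take finitely many values in $[0,1]$. Let $d^\pi$ be the normalized discounted occupancy, $J(\pi)=\langle d^\pi,r\rangle$, and $\operatorname{Gap}(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. Write $q=d^{\pi_B}$ and $Q(s,a,r,s')=q(s,a)P(r,s'\mid s,a)$.

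The class $\mathcal M(C,N)$ contains the instances in which $|\operatorname{supp}Q|\le N$ and some optimal policy satisfies $d^{\pi^\star}\le Cq$. The second condition is single-policy concentrability (Rashidinejad et al., 2021). Constants in $\lesssim$ and $\asymp$ depend only on $\gamma$ and on the exponents of any power divergences involved.

**Plug-in Model.** The buffer contains $n$ independent complete episodes of $\pi_B$. With $z_t^i$ denoting the $t$-th tuple $(s,a,r,s')$ of episode $i$, define

$$\tilde Q(z)=\frac{1-\gamma}{n}\sum_{i=1}^n\sum_{t\ge0}\gamma^t\mathbf 1\{z_t^i=z\}.$$

Its marginals and conditionals give $\tilde q,\tilde\pi_B,\tilde P,\tilde r$. Let $\tilde d_0$ be the empirical initial distribution. A *flow* is a nonnegative $\rho$ on $\operatorname{supp}\tilde q$ such that

$$\rho(s):=\sum_a\rho(s,a)=\mathcal I\rho(s):=(1-\gamma)\tilde d_0(s)+\gamma\sum_{\bar s,a}\rho(\bar s,a)\tilde P(s\mid\bar s,a).$$

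The distribution $\tilde q$ is itself a flow. Each $\tilde Q(z)$ averages $n$ independent $[0,1]$ variables with mean $Q(z)$. Hence

$$h^2:=\sum_z\Big(\sqrt{\tilde Q(z)}-\sqrt{Q(z)}\Big)^2\quad\text{satisfies}\quad \mathbb E h^2\le\sum_{z:Q(z)>0}\frac{\operatorname{Var}\tilde Q(z)}{Q(z)}\le\frac Nn.\tag{1}$$

**Decoupled Regularization.** A *generator* is a lower semicontinuous convex function $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$. The usual $f$-divergences take this form after subtracting a tangent at $1$. For a flow $\rho$, let $\pi_\rho$ be its policy, chosen arbitrarily where $\rho(s)=0$. Put $w_s=\rho(s)/\tilde q(s)$ and $w_\pi=\pi_\rho/\tilde\pi_B$. The learner returns the policy of a flow that maximizes $\langle\rho,\tilde r\rangle-\Omega(\rho)$. A *decoupled* regularizer is

$$\Omega_{f,g}(\rho)=\underbrace{\sum_{s,a}\rho(s)\tilde\pi_B(a\mid s)f(w_\pi)}_{\text{policy penalty}}+\underbrace{\sum_s\tilde q(s)g(w_s)}_{\text{state penalty}}.\tag{2}$$

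We absorb coefficients into the generators. Reward-maximizing SUNDER is the case $(f,g)=(\alpha\varphi,\beta\varphi)$ for one generator $\varphi$. The *unit costs* $F(v)=f(v)/v$ and $G(v)=g(v)/v$ are nondecreasing on $[1,\infty)$.

**Oracle-Tuned Risk.** For a family $\mathcal F$ of regularizers, define

$$R_n(\mathcal F)=\sup_{\mathcal M(C,N)}\mathbb E\Big[\inf_{\Omega\in\mathcal F}\operatorname{Gap}(\pi_\Omega)\Big],$$

where the infimum also ranges over maximizers. Our lower bounds allow this oracle. Our upper bounds hold for every maximizer of one regularizer chosen in advance from $C$, $N$, and $n$.

## 3 THE PRICE OF DECOUPLING

In this section, we prove one general upper bound and one general lower bound, and then specialize them to obtain exact rates.

### 3.1 Why Can Separate Regularization Fail?

We begin informally. A covered optimal policy may need a state ratio of $C$, and it may need an action ratio of $C$. Each must therefore be cheap. Since Eq. 2 adds the two unit costs, having both at the same pair is also cheap. The joint ratio at that pair is $C^2$.

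There is a second effect. The optimal policy may enter a state with probability only $\epsilon$, although the behavior policy visits it often. Concentrability then permits an action ratio of order $C/\epsilon$ at that state, so the policy penalty must grow slowly. The state penalty must grow quickly to compensate. A shared generator has to do both jobs.

### 3.2 A General Upper Bound

The occupancy of $\pi^\star$ in the estimated model need not have bounded ratios. We therefore construct another comparator. The trimming step below follows the recursive clipping idea of Huang et al. (2023), and the last step is the standard simulation argument.

**Lemma 1 (Basic Inequality).** *On any instance in $\mathcal M(C,N)$, there is a function $e(s,a)\in[0,L]$ with $\mathbb E_{\tilde q}e^2\le4L^2h^2$ and the following property. For each $\epsilon\in(0,1]$, some flow $\rho_\epsilon$ with $\epsilon\tilde q\le\rho_\epsilon\le C\tilde q$ satisfies*

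$$\operatorname{Gap}(\pi_\rho)\le\epsilon+15L\sqrt C\,h+\Omega(\rho_\epsilon)+\langle\rho,e\rangle-\Omega(\rho)$$

*for every $\Omega\ge0$ with $\Omega(\tilde q)=0$ and every corresponding maximizer $\rho$.*

*Proof.* We first find a flow $\bar\rho\le C\tilde q$ with

$$\langle\bar\rho,\tilde r\rangle\ge J(\pi^\star)-13L\sqrt C\,h.\tag{3}$$

The flow equations for $q$ and $\tilde q$ give $(1-\gamma)\|\tilde d_0-d_0\|_1\le2\|\tilde Q-Q\|_1\le4h$. If $Ch^2>1$, take $\bar\rho=\tilde q$. Otherwise, let $w^\star=d^{\pi^\star}/q$ and $\mu=w^\star\tilde q$. Since $w^\star\le C$ and $\mathbb E_q(w^\star)^2\le C$, Cauchy–Schwarz gives

$$\sum_zw^\star|\tilde Q-Q|\le\sum_zw^\star\Big[2\sqrt Q\,\big|\sqrt{\tilde Q}-\sqrt Q\big|+\big(\sqrt{\tilde Q}-\sqrt Q\big)^2\Big]\le3\sqrt C\,h.$$

Comparing with the true flow equation for $d^{\pi^\star}$ yields $\sum_s|\mu(s)-\mathcal I\mu(s)|\le10\sqrt Ch$. Also, $\langle\mu,\tilde r\rangle\ge J(\pi^\star)-3\sqrt Ch$.

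Now trim $\mu$. Let $\sigma$ have the action conditionals of $\mu$ and solve $\sigma(s)=\min\{\mu(s),\mathcal I\sigma(s)\}$. A solution exists because this map is a $\gamma$-contraction in $\ell_1$. Then

$$0\le\mu(s)-\sigma(s)\le|\mu(s)-\mathcal I\mu(s)|+(\mathcal I\mu-\mathcal I\sigma)(s).$$

The last term sums to $\gamma\|\mu-\sigma\|_1$, so $\|\mu-\sigma\|_1\le10L\sqrt Ch$.

Next, complete $\sigma$ to a flow. Choose $\bar\rho$ of largest total mass subject to $\sigma\le\bar\rho\le C\tilde q$ and $\bar\rho(s)\le\mathcal I\bar\rho(s)$ for all $s$. Note that $\mathcal I\bar\rho(s)\le C\tilde q(s)$. If $\bar\rho(s)<\mathcal I\bar\rho(s)$, some action at $s$ is therefore below its cap. Increasing it slightly preserves all constraints, a contradiction. Thus $\bar\rho$ is a flow, and nonnegativity of rewards gives Eq. 3. Set $\rho_\epsilon=(1-\epsilon)\bar\rho+\epsilon\tilde q$.

Finally, let $e=L\operatorname{TV}(\tilde P(\cdot\mid s,a),P(\cdot\mid s,a))$. Write $\operatorname{Hel}$ for the $\ell_2$ distance between square roots, which dominates TV. Then

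$$\|e/L\|_{L_2(\tilde q)}\le\operatorname{Hel}(\tilde q\tilde P,\tilde qP)\le h+\operatorname{Hel}(q,\tilde q)\le2h.$$

Let $V\in[0,L]$ be the true value function of $\pi_\rho$. The flow equation and the Bellman equation give

$$\langle\rho,\tilde r\rangle-J(\pi_\rho)=(1-\gamma)\langle\tilde d_0-d_0,V\rangle+\mathbb E_\rho(\mathbb E_{\tilde P}-\mathbb E_P)[r+\gamma V(s')]\le2Lh+\langle\rho,e\rangle.$$

Combining this with Eq. 3 and the optimality of $\rho$ against $\rho_\epsilon$ proves the lemma. □

For a decoupled regularizer, define the largest ratios available at unit cost $\xi$:

$$X(\xi)=\sup\{v\ge1:G(v)\le\xi\},\qquad Y(\xi)=\sup\{v\ge1:F(v)\le\xi\}.$$

**Proposition 1 (Product Bound).** *Let $\Lambda=\sup_{\epsilon\le\xi\le L}X(\xi)Y(\xi)/\xi$ be finite. Every maximizer for $\Omega_{f,g}$ satisfies*

$$\operatorname{Gap}(\pi_\rho)\le2\epsilon+\Omega_{f,g}(\rho_\epsilon)+4L^2\Lambda h^2+15L\sqrt C\,h.$$

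*Proof.* We have $\Omega_{f,g}(\rho)\ge\mathbb E_\rho[F(w_\pi)+G(w_s)]$. At a pair with $\rho(s,a)>0$, either $e\le\epsilon+F(w_\pi)+G(w_s)$, or else $e>\epsilon$, $w_s\le X(e)$, and $w_\pi\le Y(e)$. In the second case, $\rho e\le\tilde qX(e)Y(e)e\le\Lambda\tilde qe^2$. Summing gives $\langle\rho,e\rangle\le\epsilon+\Omega_{f,g}(\rho)+4L^2\Lambda h^2$. Apply Lemma 1. □

### 3.3 A General Lower Bound

We next show that the product of the two ratios cannot be avoided. Put $B=64L/\gamma$.

**Proposition 2 (Necessary Conditions).** *There is an absolute constant $c_0>0$ and, for each integer $k\ge1$, a constant $A=A(\gamma,k)$ with the following property. Suppose $C\ge8$, $N\ge A$, and*

$$n\epsilon\ge ACN,\qquad B\epsilon\le\theta\le1,\qquad A\epsilon\le\xi\le1/A,\qquad1\le x\le y,\tag{4}$$

$$Nx^ky\ge An\epsilon\xi.\tag{5}$$

*Then there are an instance in $\mathcal M(C,N)$ and an event of probability at least $c_0$ on which every pair of generators that has a maximizer with gap at most $\epsilon$ satisfies*

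$$\text{(a) }F(C/4)+G(C/4)\le B\epsilon,\qquad\text{(b) }F\Big(\frac{C\theta}{B\epsilon}\Big)\le2\theta,\qquad\text{(c) }F(y)+G(x^k)>\frac\xi A.$$

*Proof.* Let $c_1=\frac14\Pr(\mathcal N(0,1)\ge7)$, $c_0=c_1/4$, and $\lambda=(1-\gamma)(\gamma/8)^k$. We choose a large constant $\ell_0=\ell_0(k)$, and then take $A$ large in terms of $\ell_0,\gamma,k$.

**Construction.** The instance has disjoint components with deterministic transitions. Absorbing states have one action, other states have actions $0$ and $1$, and unspecified rewards are zero.

*First probe.* State $s_0$ has initial mass $1/4$. Action $1$ has behavior probability $1/C$ and reward $16L\epsilon$. The two actions lead to different absorbing states.

*Second probe.* States $s_1$ and $s_2$ have initial masses $1/4$ and $m=2L\epsilon/\theta\le1/32$. The behavior policy is uniform at $s_1$, where action $0$ pays $1$ and action $1$ leads to $s_2$. At $s_2$, action $1$ pays $\theta$ and has behavior probability

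$$u=\frac{8m}{\gamma C}=\frac{B\epsilon}{4C\theta}.$$

All moves other than $s_1\to s_2$ lead to one absorbing state.

*Traps.* There are $T=\lfloor(N-10)/(2k+4)\rfloor$ copies of a chain $b_0,\dots,b_k$ with an absorbing state $b_\bot$. Each $b_0$ has initial mass $1/(4T)$. Action $1$ leads from $b_i$ to $b_{i+1}$ for $i<k$, and all other moves lead to $b_\bot$. With $\nu=256\epsilon/(c_1\lambda\xi)\le1$, the behavior probability of action $1$ is

$$\frac{\nu}{4x}\text{ at }b_0,\qquad\frac1{4x}\text{ at }b_1,\dots,b_{k-1},\qquad\frac1{4y}\text{ at }b_k.$$

Every reward in a trap, including that at $b_\bot$, equals $1/2$, except that $(b_k,1)$ pays Bernoulli$(1/2-\xi)$.

An isolated absorbing state takes the remaining initial mass. There are at most $10+(2k+4)T\le N$ tuples. An optimal policy takes action $1$ at $s_0$ and $s_2$, and action $0$ at all other nonabsorbing states. Its ratios are at most $C$ in the first probe. At $(s_2,1)$, its occupancy is $(1-\gamma)m$, while $q(s_2,1)\ge(1-\gamma)\gamma u/8=(1-\gamma)m/C$. All its other ratios are at most $2$. Thus the instance belongs to $\mathcal M(C,N)$.

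The expected count of $(b_k,1)$ in one trap is $\ell=n\nu/(4^{k+2}Tx^ky)$. For large $A$, Eq. 5 gives $\ell\le\xi^{-2}$. Eq. 4 gives $\xi^{-2}\ge\ell_0$, and it gives $\ell\ge\ell_0$ when $x=y=1$. Replacing $(x,y)$ by $(x^t,y^t)$ for some $t\in[0,1]$ only strengthens (c). We may therefore assume $\ell_0\le\ell\le\xi^{-2}$.

**The event.** Call a trap *misleading* if its empirical probabilities of action $1$ are all within a factor of $2$ of the true ones and $\Delta:=\tilde r(b_k,1)-1/2\ge\xi$.

The counts of $b_0,\dots,b_k$ and $(b_k,1)$ are binomial with means at least $\ell_0$. By Chebyshev's inequality, all are within $25\%$ of their means with probability at least $1-16(k+2)/\ell_0\ge1/2$. This gives the first requirement. Given such counts, $\tilde r(b_k,1)$ averages between $3\ell_0/4$ and $2\xi^{-2}$ independent rewards of variance at least $3/16$. An upward deviation of $2\xi$ is less than seven standard deviations. By the Berry–Esseen theorem, it has probability at least $2c_1$ for large $\ell_0$.

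The expected fraction of misleading traps is thus at least $c_1$. Since this fraction is at most $1$, it is at least $c_1/2$ with probability at least $c_1/2$.

Each of $\tilde q(s_0)$, $\tilde q(s_0,1)$, $\tilde d_0(s_2)$, $\tilde q(s_2)$, and $\tilde q(s_2,1)$ averages independent $[0,1]$ variables of mean at least $\epsilon/C$. All five are within $25\%$ of their means except with probability $80C/(n\epsilon)\le c_1/4$. We work on the intersection of these two events. It has probability at least $c_0$ and does not depend on $(f,g)$.

Fix a maximizer with gap at most $\epsilon$. The objective separates over components, and the gap is a sum of nonnegative contributions from them.

**Condition (a).** The first probe contributes $4\epsilon\,\pi(0\mid s_0)$ to the gap, so $\pi(1\mid s_0)\ge3/4$. Let $D_f$ and $D_g$ be the divergences of $\pi(\cdot\mid s_0)$ from $\tilde\pi_B(\cdot\mid s_0)$. Per unit initial mass, the objective in this component is

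$$(1-\gamma)\big[16L\epsilon\,\pi(1\mid s_0)-D_f\big]-\gamma D_g.$$

It is nonnegative, by comparison with $\tilde\pi_B$. Hence $D_f,D_g\le B\epsilon/4$. Since $\tilde\pi_B(1\mid s_0)\le2/C\le1/4$, action $1$ has ratio at least $C/4$ and action $0$ has ratio at most $1/2$. So $D_f\ge\frac34[F(C/4)+f(1/2)]$, and likewise for $g$. This proves (a), together with

$$f(1/2)+g(1/2)\le B\epsilon.\tag{6}$$

**Condition (b).** Episodes starting at $s_2$ contribute $2\epsilon\,\pi(0\mid s_2)$ to the gap, so $\pi(1\mid s_2)\ge1/2$. Replacing $\pi(\cdot\mid s_2)$ by $\tilde\pi_B(\cdot\mid s_2)$ changes no state occupancy and loses at most $\rho(s_2)\theta$ in reward. As $\rho(s_2)>0$, the policy divergence at $s_2$ is at most $\theta$. It is also at least $\frac12F(1/(4u))$, which proves (b).

**Condition (c).** Suppose (c) fails. Consider a misleading trap, with occupancies normalized by its initial mass. Form a test policy by multiplying the empirical probability of action $1$ by $x$ at $b_0,\dots,b_{k-1}$, and by $y$ at $b_k$. This policy takes action $1$ with probability $\omega\in[\nu/8,\nu/2]$ at $b_0$, and with probability in $[1/8,1/2]$ at each later chain state. Its occupancy of $(b_k,1)$ is at least $\lambda\omega$.

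The states $b_1,\dots,b_k$ have total occupancy at most $\gamma\omega$, and $b_i$ has state ratio $x^i$. The state ratio at $b_\bot$ and the action ratio at $(b_0,0)$ both lie in $[1-\omega,1]$. The other ratios of action $0$ lie in $[1/2,1]$. Convexity gives $f(1-\omega)\le2\omega f(1/2)$, and likewise for $g$. By Eq. 6, the total penalty is at most

$$\omega\big[F(y)+G(x^k)+2f(1/2)+2g(1/2)\big]\le\frac{(1+2B)\,\omega\xi}{A}\le\frac{\lambda\omega\xi}{2}.$$

The test policy therefore has objective at least $1/2+\Delta\lambda\omega/2$. Any flow has objective at most $1/2+\Delta\rho(b_k,1)$. Hence the maximizer has $\rho(b_k,1)\ge\lambda\nu/16$. Transitions are deterministic, so this is also its true normalized occupancy. The misleading traps contribute at least

$$\frac{c_1T}{2}\cdot\frac1{4T}\cdot\frac{\xi\lambda\nu}{16}=2\epsilon$$

to the gap, a contradiction. □

### 3.4 Instantiations

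The two propositions yield the rates in Table 1. Complete derivations are given in Appendix A. Throughout, $C\ge8$, $N\ge N_0$, and $n\ge n_0C^2N$, where $N_0$ and $n_0$ depend only on $\gamma$ and any power exponents.

Table 1: Worst-case rates, up to constants. The last three rows have matching lower bounds under oracle tuning.

| Regularizer | Expected gap | Episodes for gap $\epsilon$ | Result |
|---|---|---|---|
| Joint or reweighted $\chi^2$ | $(CN/n)^{1/2}$ | $CN/\epsilon^2$ | Theorem 4 |
| Best decoupled pair | $(C^2N/n)^{1/2}$ | $C^2N/\epsilon^2$ | Theorem 1 |
| SUNDER, cubic | $(C^2N/n)^{2/5}$ | $C^2N/\epsilon^{5/2}$ | Theorem 2 |
| SUNDER, $\chi^2$ | $(C^2N/n)^{1/3}$ | $C^2N/\epsilon^3$ | Theorem 2 |

**Theorem 1 (Decoupling Squares Concentrability).** *For the family $\mathcal F_{\rm all}$ of all decoupled regularizers,*

$$R_n(\mathcal F_{\rm all})\asymp\sqrt{C^2N/n}.$$

*The rate is attained by a $\chi^2$ policy penalty together with the hard constraint $w_s\le C$.*

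For $p>1$, let $\varphi_p(v)=v^p-1-p(v-1)$. The case $p=2$ is the $\chi^2$ generator.

**Theorem 2 (Exact Rates for Power Divergences).** *Let $\mathcal F=\{\Omega_{\alpha\varphi_{p_\pi},\,\beta\varphi_{p_s}}:\alpha,\beta>0\}$, with $\tau_\pi=1/(p_\pi-1)$ and $\tau_s=1/(p_s-1)$. Then*

$$R_n(\mathcal F)\asymp(C^2N/n)^{1/\kappa},\qquad\kappa=\max\{1+\tau_\pi+\tau_s,\ 2+\tau_s,\ 3-\tau_\pi\}.$$

In particular, $\kappa>2$ for every pair. For a shared power $p$, the exponent is $3$ at $p=2$, reaches its minimum $5/2$ at $p=3$, and returns to $3$ as $p\to\infty$. Leaving the power family does not improve this minimum.

**Theorem 3 (The Cubic Generator Has the Best Rate).** *Let $\varphi$ be any generator with $\varphi(C/4)>0$, such as a strictly convex one. Let $\mathcal F_\varphi=\{\Omega_{\alpha\varphi,\beta\varphi}:\alpha,\beta>0\}$. For fixed $C$ and $N$,*

$$\limsup_{n\to\infty}\Big(\frac{n}{C^2N}\Big)^{2/5}R_n(\mathcal F_\varphi)\ge c,$$

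*where $c>0$ depends only on $\gamma$.*

For KL, the chain rule places the joint penalty inside the decoupled family, so oracle-tuned decoupling cannot do worse than joint KL. This is consistent with our results. Appendix A.4 shows that neither has a polynomial worst-case rate.

## 4 RESTORING THE JOINT RATE

We now show that two coefficients can be kept without this loss. Write $w=w_sw_\pi$, and weight the $\chi^2$ policy penalty by one more factor of $w_s$:

$$\Omega^{\rm rw}_{\alpha,\beta}(\rho)=\alpha\sum_s\frac{\rho(s)^2}{\tilde q(s)}\chi^2\big(\pi_\rho(\cdot\mid s)\,\|\,\tilde\pi_B(\cdot\mid s)\big)+\beta\,\mathbb E_{\tilde q}(w_s-1)^2.$$

The sum over $s$ equals $W=\mathbb E_{\tilde q}(w-w_s)^2$, a convex quadratic in $\rho$. The corresponding SUNDER term is $\mathbb E_{\tilde q}[(w-w_s)^2/w_s]$. The two regularizers therefore have the same Hessian at $\tilde q$ for every $(\alpha,\beta)$.

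**Theorem 4 (Reweighted Regularization).** *For $\alpha>0$ and $\beta\ge0$, every maximizer for $\Omega^{\rm rw}_{\alpha,\beta}$ on an instance in $\mathcal M(C,N)$ satisfies*

$$\mathbb E\operatorname{Gap}\le C\max\{\alpha,\beta\}+\frac{L^3N}{\alpha n}+15L\sqrt{CN/n}.$$

*Thus $\alpha=\sqrt{N/(Cn)}$ and any $\beta=O(\alpha)$ give expected gap $O(\sqrt{CN/n})$. The case $\alpha=\beta$ is joint $\chi^2$ regularization.*

*Proof.* Let $D=\mathbb E_{\tilde q}(w-1)^2$ and $D_s=\mathbb E_{\tilde q}(w_s-1)^2$. The law of total variance gives $D=W+D_s$. The flow equations, joint convexity, and data processing give $D_s\le\gamma D$. Hence

$$\alpha D/L\le\Omega^{\rm rw}_{\alpha,\beta}\le\max\{\alpha,\beta\}D.$$

In Lemma 1, the comparator has $D\le C-1$. For the maximizer, Young's inequality gives

$$\langle\rho,e\rangle\le\frac\alpha L(D+1)+\frac{L}{4\alpha}\mathbb E_{\tilde q}e^2\le\Omega^{\rm rw}_{\alpha,\beta}(\rho)+\alpha+\frac{L^3h^2}{\alpha}.$$

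Let $\epsilon\downarrow0$ in Lemma 1 and apply Eq. 1. □

## 5 CONCLUSION

We determined the worst-case statistical cost of regularizing state visitation and action selection separately. Estimation error depends on the product of the two density ratios, while a decoupled regularizer adds their unit costs. This squares the concentrability coefficient for every choice of divergences. With a shared strictly convex generator, it also limits the rate to $n^{-2/5}$. Reweighting the policy penalty removes both losses.

**Limitations and Future Work.** Our results are worst-case statements and do not conflict with gains from decoupling on particular datasets. The lower bounds concern the exactly solved tabular plug-in problem and do not account for implicit regularization by neural networks. The upper bounds assume complete episodes and use $C$ to set the coefficients. We have not optimized the dependence on $\gamma$. Truncated buffers and state-distribution objectives remain open.

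## A Detailed Derivations of the Instantiations

For the upper bounds, the comparator $\rho_\epsilon$ satisfies

$$w_s\le C,\qquad w_\pi\le C/\epsilon,\qquad\mathbb E_{\rho_\epsilon}w_\pi\le C\,\mathbb E_{\tilde q}w_\pi=C.\tag{7}$$

Suppose that $\Omega(\rho_\epsilon)\le2\epsilon$ and $\Lambda\lesssim C^2\epsilon^{1-\kappa}$ for some $\kappa\ge2$. Then Proposition 1 and Eq. 1 give

$$\mathbb E\operatorname{Gap}\lesssim\epsilon\qquad\text{at}\qquad\epsilon=(C^2N/n)^{1/\kappa}.\tag{8}$$

For the lower bounds, if (a)–(c) are inconsistent on $\mathcal F$, then $R_n(\mathcal F)\ge c_0\epsilon$. In Sections A.1–A.3, we define $\epsilon$ by $n\epsilon^{\kappa}=\eta C^2N$ for a small constant $\eta$ and some $\kappa\ge2$. Taking $n_0$ large makes $\epsilon$ as small as needed. It also gives $n\epsilon=\eta C^2N\epsilon^{1-\kappa}\ge ACN$.

### A.1 Arbitrary Generators

*Proof of Theorem 1.* For the upper bound, take $f=(\epsilon/C)\varphi_2$, and let $g$ be zero on $[0,C]$ and infinite elsewhere. Eq. 7 gives $\Omega(\rho_\epsilon)\le\epsilon$. For $\xi\ge\epsilon$, we have $X(\xi)=C$ and $Y(\xi)\le2+C\xi/\epsilon\le3C\xi/\epsilon$. Thus $\Lambda\le3C^2/\epsilon$, and Eq. 8 applies with $\kappa=2$.

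For the lower bound, take $k=1$, $\theta=1$, $x=y=C/4$, and $\xi=AB\epsilon$. Then (a) contradicts (c). Eq. 5 holds with $\kappa=2$ and $\eta=1/(16A^2B)$. □

### A.2 Power Generators

*Proof of Theorem 2.* For $v\ge1$,

$$v^{p-1}-p\le\varphi_p(v)/v\le v^{p-1}.\tag{9}$$

**Upper bound.** Take $\alpha=\epsilon^{\max\{1,p_\pi-1\}}C^{1-p_\pi}$ and $\beta=\epsilon C^{1-p_s}$. The two penalties at $\rho_\epsilon$ are at most $\alpha\mathbb E_{\rho_\epsilon}w_\pi^{p_\pi-1}$ and $\beta\mathbb E_{\rho_\epsilon}w_s^{p_s-1}$. Each is at most $\epsilon$ by Eq. 7. For the first, use Jensen's inequality when $p_\pi\le2$, and use $w_\pi^{p_\pi-1}\le(C/\epsilon)^{p_\pi-2}w_\pi$ otherwise.

For $\xi\ge\epsilon$, Eq. 9 gives

$$X(\xi)\lesssim C(\xi/\epsilon)^{\tau_s},\qquad Y(\xi)\lesssim C\xi^{\tau_\pi}\epsilon^{-\max\{1,\tau_\pi\}}.$$

The resulting bound on $X(\xi)Y(\xi)/\xi$ is a monomial in $\xi$, so it is largest at an endpoint. At $\xi=L$ it has order $C^2\epsilon^{-\tau_s-\max\{1,\tau_\pi\}}$. At $\xi=\epsilon$ it has order $C^2\epsilon^{-\max\{1,2-\tau_\pi\}}$. Hence $\Lambda\lesssim C^2\epsilon^{1-\kappa}$, and Eq. 8 applies.

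**Lower bound.** On $[2,\infty)$, we have $\varphi_p(v)/v\gtrsim v^{p-1}$. Together with Eq. 9, this gives a constant $K\ge1$, independent of $\alpha$ and $\beta$, such that

$$F(vt^{\tau_\pi})\le KtF(v),\qquad G(vt^{\tau_s})\le KtG(v)\tag{10}$$

whenever $v\ge2$ and the new argument is at least $1$. Let $k=\lceil\max\{\tau_s,\tau_s/\tau_\pi\}\rceil$ and $t=1/(2A^2BK\epsilon)\ge1$. We distinguish which term attains the maximum in $\kappa$.

*Case $\kappa=1+\tau_\pi+\tau_s$.* Take $\theta=1$, $\xi=1/A$, $x^k=(C/4)t^{\tau_s}$, and $y=(C/4)t^{\tau_\pi}$. Then $x\le y$. By (a) and Eq. 10, $F(y)+G(x^k)\le1/(2A^2)$.

*Case $\kappa=2+\tau_s$.* Keep $\xi$ and $x$, and take $\theta=1/(4A^2)$ and $y=C\theta/(B\epsilon)$. Then $x\le Ct/4\le y$. By (a), (b), and Eq. 10, $F(y)+G(x^k)\le1/A^2$.

*Case $\kappa=3-\tau_\pi$.* Here $\tau_\pi<1$. Take $\theta=1$, $\xi=A(2K+B)\epsilon$, $x^k=C/4$, and $y=C\epsilon^{\tau_\pi-1}/B$. Then $x\le y$ for small $\epsilon$. Apply Eq. 10 with $v=C/(B\epsilon)$ and with $\epsilon$ in place of $t$. By (a) and (b), $F(y)+G(x^k)\le(2K+B)\epsilon$.

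In each case, (c) fails, and Eq. 5 reduces to $n\epsilon^\kappa\le\eta C^2N$ for a constant $\eta>0$. □

### A.3 A Shared Generator

*Proof of Theorem 3.* Put $\Phi(v)=\varphi(v)/v$ and $H(v)=\varphi(v)/v^3$. Take $k=1$ and

$$\epsilon_n=(\eta C^2N/n)^{2/5},\qquad\eta=\frac1{8A^2B(B+2)}.$$

Suppose that $R_n(\mathcal F_\varphi)<c_0\epsilon_n$ for all large $n$. Then, for each admissible choice of parameters in Proposition 2, some $\alpha,\beta>0$ satisfy (a)–(c). We make two choices, both of which satisfy Eqs. 4–5 for large $n$.

First, take $\xi=1/A$, $\theta=1/(4A^2)$, $x_n=C\epsilon_n^{-1/2}$, and $y=C\theta/(B\epsilon_n)$. Conditions (b) and (c) give $\beta\Phi(x_n)>1/(2A^2)$, while (a) gives $\beta\Phi(C/4)\le B\epsilon_n$. Therefore

$$H(x_n)\ge\frac{\Phi(C/4)}{2A^2BC^2}>0.\tag{11}$$

Second, take $\xi=A(B+2)\epsilon_n$, $\theta=1$, $x=C/4$, and $y_n=C\epsilon_n^{-1/2}/(2B)$. Put $t_n=C/(B\epsilon_n)$. Conditions (a) and (c) give $\alpha\Phi(y_n)>2\epsilon_n$, while (b) gives $\alpha\Phi(t_n)\le2$. Since $t_n\to\infty$, the function $\Phi$ is finite on $[1,\infty)$. Moreover,

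$$H(t_n)\le\frac{y_n^2}{\epsilon_nt_n^2}H(y_n)=\tfrac14H(y_n).$$

We have $t_n/t_{n-1}\to1$ and $y_n=o(t_n)$. Since $\Phi$ is nondecreasing, every large $t\in[t_{n-1},t_n]$ satisfies $H(t)\le2H(t_n)\le\frac12H(y_n)$, with $1\le y_n\le t/2$. Iterating until the argument enters a fixed compact interval shows that $H$ is bounded on $[1,\infty)$. As $y_n\to\infty$, it follows that $\limsup_{t\to\infty}H(t)\le\frac12\limsup_{t\to\infty}H(t)$. Thus $H(t)\to0$, contradicting Eq. 11. The theorem holds with $c=c_0\eta^{2/5}$. □

### A.4 The KL Generator

For $\varphi(v)=v\log v-v+1$, condition (a) implies $\alpha+\beta\lesssim\epsilon$. Take $k=1$, $\theta=1$, $\xi=1/A$, and $x=y=\sqrt n$. Then $F(y)+G(x)\lesssim\epsilon\log n$, which contradicts (c) when $\epsilon=\eta/\log n$ for a small constant $\eta$. Eqs. 4–5 hold for fixed $C,N$ and large $n$. Hence $R_n(\mathcal F_\varphi)\gtrsim1/\log n$ for all large $n$.
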